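# Optimal Transport Trust Regions for Continuous Actions: Global Convergence, Sharp Complexity, and a Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Transport Trust Region Policy Optimization (OT-TRPO) improves a policy inside a transport ball of fixed radius, averaged over the states that the policy visits. Terpin et al. introduced it for continuous state-action spaces and left open its convergence and the choice of transport cost. We show that, for every continuous cost that separates actions, the exact method converges linearly to the optimal value. The rate is independent of the state space, the dynamics, and the initial distribution. We then determine the worst-case iteration complexity. Let $T\approx\ln(1/\varepsilon)/(1-\gamma)$, where $\varepsilon$ is the radius and $\gamma$ the discount factor. Halving the optimality gap takes $2^{(1+o(1))T}$ iterations for the type-1 Wasserstein distance and $T^{(\min\{1,p-1\}+o(1))T}$ iterations for type $p>1$. No continuous cost on a connected action space avoids the exponential growth. For the quadratic cost, it already occurs in a planar system with Lipschitz data. Finally, we remove it with a one-line change. A small fixed charge for changing an action gives $O(\varepsilon^{-2}(1-\gamma)^{-1}\ln(1/\delta))$ iterations for relative accuracy $\delta$, respects the original trust region, and tolerates errors in the advantage function.

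## 1 Introduction

Trust region methods maximize a local model of the return over policies close to the current one [2]. Measuring closeness by optimal transport lets the update use the geometry of the action space and reach actions outside the support of the current policy. Terpin et al. [1] solved the resulting subproblem in closed form for continuous states and actions, and proved that the return never decreases. They closed with two research directions: the convergence of the algorithm, and the use of the transport cost as a design parameter.

The difficulty is that the user does not choose the step size. It is the inverse of a Lagrange multiplier, which is set by the states that the *old* policy visits. Progress is measured on the states that the *new* policy visits. With continuous actions and deterministic dynamics, an arbitrarily small change of action can make these two sets almost disjoint. An update may then spend nearly its whole budget on states that it abandons in the same step. We determine how long this can go on and how to prevent it.

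**Contributions.**

1. We prove that OT-TRPO with any fixed radius converges globally and linearly. We need no regularization, concavity, smoothness of the dynamics, or distribution mismatch coefficient (Theorem 1).
2. We prove that every continuous cost on a connected action space needs exponentially many iterations in the horizon (Theorem 2). We find the exact leading exponent for each Wasserstein distance (Theorem 3). Among continuous costs, distances have the smallest exponent.
3. We show that a small switching cost makes the complexity linear in the horizon (Theorem 4). A planar example shows the size of the difference (Proposition 5).

## 2 Related Works

The closest result is due to Song et al. [3]. For finite spaces, they prove convergence of the Wasserstein update when the multiplier follows a prescribed schedule tending to zero. For a constant multiplier, they prove convergence to a neighborhood of the optimum. A prescribed multiplier does not enforce the trust region, and controlling the multiplier selected by the constraint is the main task here. Our Lemma 6(b) is their recursion, stated for general spaces.

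For continuous actions, recent papers establish linear convergence of Wasserstein proximal and gradient methods on *entropy-regularized* problems, with prescribed step sizes or in continuous time [4, 5, 6]; see the survey [7]. Analyses of policy mirror descent also prescribe the step sizes [9, 10]. Zhao et al. [8] keep an averaged total variation constraint and prove asymptotic convergence. They assume finitely many states and a fully supported initial distribution, and they adapt the radius. None of these results covers the algorithm of [1].

Exponential lower bounds are known for softmax policy gradient [11] and for policy iteration [12], through different mechanisms. We borrow from the policy iteration literature the use of chains of states to delay a switch. We also use the performance difference lemma [13] and the occupancy perturbation bound of [14].

## 3 Preliminaries

**Markov decision process.** The state space $\mathcal S$ is a standard Borel space and the action space $(\mathcal A,d)$ is a compact metric space. The reward is bounded and Borel, the transition kernel is Borel, $\mu$ is the initial distribution, and $\gamma\in(0,1)$. Policies are stationary Borel kernels.

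We write $P_\pi$ for the state kernel of $\pi$, and $V^\pi$, $Q^\pi$, $A^\pi=Q^\pi-V^\pi$ for its value, action-value, and advantage functions. The return is $J(\pi)=\mu V^\pi$, and the occupancy measure is $\rho_\pi=(1-\gamma)\sum_t\gamma^t\mu P_\pi^t$. Let $V^*=\sup_\pi V^\pi$ and $J^*=\sup_\pi J(\pi)$. A subscript $k$ refers to the iterate $\pi_k$. The optimality gap is
$$G_k=\|V^*-V_k\|_\infty\ \ge\ J^*-J_k .$$

**Optimal transport.** A cost is a bounded Borel function $c\ge0$ on $\mathcal A^2$ with $c(a,a)=0$. For policies $\pi,\pi'$, let $C(\pi,\pi')(s)$ be the infimum of $\mathbb E\,c(a,a')$ over couplings of $\pi(\cdot|s)$ and $\pi'(\cdot|s)$. The choice $c=d^p$ gives the $p$-th power of the type-$p$ Wasserstein distance.

**The algorithm.** For a radius $\varepsilon>0$, OT-TRPO solves
$$\max_\pi\iint A_k(s,a)\,d\pi(a|s)\,d\rho_k(s)\quad\text{s.t.}\quad\int C(\pi_k,\pi)\,d\rho_k\le\varepsilon. \tag{P}$$
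An *update* consists of a multiplier $\lambda_k\ge0$ and a kernel $K_k(da'|s,a)$ that satisfy the following two conditions.

- **(U1)** For every $s$ and $\pi_k(\cdot|s)$-almost every $a$, the measure $K_k(\cdot|s,a)$ is concentrated on $\arg\max_{a'}\{A_k(s,a')-\lambda_kc(a,a')\}$.
- **(U2)** The spent cost $e_k(s)=\iint c(a,a')K_k(da'|s,a)\pi_k(da|s)$ satisfies $\int e_k\,d\rho_k\le\varepsilon$, with equality if $\lambda_k>0$.

The next policy is $\pi_{k+1}(\cdot|s)=\int K_k(\cdot|s,a)\pi_k(da|s)$. It solves (P), as one sees by integrating (4) below against $\rho_k$. A *run* is a sequence of updates from any initial policy.

The closed-form solution of [1] is such an update: $\lambda_k$ minimizes the dual of (P), and $K_k$ mixes the closest and the furthest maximizer. Updates therefore exist under the continuity assumptions of [1]. Our upper bounds hold for every run, whether or not those assumptions are satisfied. In our lower bounds the updates exist, and the conclusions hold for every way of breaking ties.

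## 4 Convergence and Complexity of Optimal Transport Trust Regions

### 4.1 Global linear convergence

**Assumption 1.** The cost $c$ is continuous, $c(a,a')>0$ for $a\ne a'$, and $\max c=1$. The radius satisfies $0<\varepsilon<1$.

The normalization only rescales $\varepsilon$, and for $\varepsilon\ge1$ the constraint is void.

Define the *halving time* $N(c,\varepsilon,\gamma)$ as the least $n$ such that $G_n\le G_0/2$ for every run on every Markov decision process (MDP) with action space $\mathcal A$ and discount factor $\gamma$.

**Theorem 1 (Global convergence).** *Under Assumption 1, $N=N(c,\varepsilon,\gamma)$ is finite. Hence every run on every MDP satisfies*
$$J^*-J_k\le G_k\le 2^{-\lfloor k/N\rfloor}G_0 .$$

The proof rests on the fact that later updates may *return* to an earlier policy. This gives, for $j\ge k$,
$$\gamma P_k(V_j-V_k)\le V_{j+1}-V_k+\lambda_j\,C(\pi_j,\pi_k). \tag{1}$$
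Suppose that the value has increased at time $t+1$ along the trajectories of $\pi_k$. If the policy at time $t$ is still close to $\pi_k$, it can collect this increase cheaply. If it is far from $\pi_k$, it has moved, and moving requires a gain of its own. Either way, the value increases at time $t$. Repeating the argument carries a fraction of the gain back to the initial state. No comparison of $\rho_k$ with $\rho_{k+1}$ is needed. The proof is in Appendix A.2.

**Remark 1.** Theorem 1 remains true if the maximization in (U1) is solved only up to a fixed fraction of the best gain, with $N$ depending on that fraction (Appendix A.2). Positivity of the cost cannot be dropped: for $c(a,a')=(a-a')_+$ on $[0,1]$, we have $N=\infty$ when $\gamma$ is close to one (Appendix A.5).

### 4.2 Sharp iteration complexity

Let
$$H=\frac1{1-\gamma},\qquad T=1+\Big\lceil\frac{\ln\varepsilon}{\ln\gamma}\Big\rceil .$$
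Then $\gamma^T\le\gamma\varepsilon$ and $\gamma^{T-2}>\varepsilon$. Thus $T$ is essentially the last time at which the rest of a trajectory can absorb the whole budget. For fixed $\varepsilon$ and $\gamma\to1$, we have $T\sim H\ln(1/\varepsilon)$.

**Theorem 2 (Every continuous cost is slow).** *Let Assumption 1 hold and let $\mathcal A$ be connected. For all $\gamma$ sufficiently close to one,*
$$N(c,\varepsilon,\gamma)>\varepsilon\,2^{T-6}.$$

**Theorem 3 (Wasserstein trust regions).** *Let $(\mathcal A,d)$ be a compact geodesic space of diameter one, such as a rescaled convex body. Fix $p\ge1$ and $\varepsilon\in(0,1)$. As $\gamma\to1$,*
$$\ln N(d^p,\varepsilon,\gamma)\sim\begin{cases}T\ln2,&p=1,\\ \min\{1,p-1\}\,T\ln T,&p>1.\end{cases}$$

The type-1 distance therefore has the best exponent among the costs of Assumption 1. The quadratic cost, which [1] uses in its continuous experiments, has halving time $(T!)^{1+o(1)}$. The proofs are in Appendices A.3–A.5.

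**Remark 2.** The hard instances have finitely many states, with rewards and transitions continuous in the action. They satisfy all the assumptions of [1]. On these instances the return gap $J^*-J_k$ is not halved either. They need exponentially many states, because the halving time on a finite state space is $O(H|\mathcal S|/\varepsilon)$ (Appendix A.1).

## 5 A Polynomial Algorithm

The slow runs exploit changes of action that cost almost nothing but redirect the trajectory. We rule these out by using the cost
$$\tilde c(a,a')=c(a,a')+\tfrac\varepsilon2\,\mathbf 1\{a\ne a'\}.$$
Its discrepancy lies between $C$ and $C+\varepsilon/2$. The new trust region is therefore contained in the original one, and it contains the original one of half the radius.

**Algorithm 1 (OT-TRPO with a switching cost).** For $k=0,1,\dots$:

1. Compute an estimate $\hat A_k$ of $A_k$. Set $\Phi_\lambda(s,a)=\max_{a'}\{\hat A_k(s,a')-\lambda c(a,a')\}$.
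2. Let $\lambda_k\ge0$ minimize the convex function $\lambda\varepsilon+\iint\max\{\hat A_k,\ \Phi_\lambda-\lambda\varepsilon/2\}\,d\pi_k\,d\rho_k$.
3. Move the mass at $(s,a)$ to a maximizer in $\Phi_{\lambda_k}(s,a)$ if $\Phi_{\lambda_k}-\hat A_k>\lambda_k\varepsilon/2$. Leave it in place if the reverse strict inequality holds. Split all ties so that (U2) holds for $\tilde c$.

This is the construction of [1] with "stay" added as a separate choice. The only change is the threshold in steps 2 and 3.

**Theorem 4 (Polynomial complexity).** *Let the cost take values in $[\sigma,D]$ off the diagonal, with $\sigma>0$. Consider a run in which (U1) uses estimates with $\|\hat A_k-A_k\|_\infty\le\xi$. Set $N_\sigma=H\big(1+D^2/(\sigma\varepsilon)\big)$. Then, on every MDP,*
$$J^*-J_k\le e^{-k/N_\sigma}G_0+2\xi HN_\sigma .$$
*In particular, if $c$ satisfies Assumption 1, Algorithm 1 satisfies*
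$$J^*-J_k\le\exp\Big(-\frac{(1-\gamma)\varepsilon^2k}{6}\Big)G_0+\frac{12\,\xi}{(1-\gamma)^2\varepsilon^2}. \tag{2}$$

The linear dependence on $H$ is that of the classical contraction bound for policy iteration. The first statement also covers unmodified OT-TRPO on finite action spaces. The proof is in Appendix A.6.

## 6 An Example and Insights

The exponentially many states behind Theorem 2 can be replaced by a low-dimensional continuum. Take $\mathcal A=[0,1]$ and $c(a,a')=(a-a')^2$. The state space is the square $[0,1]^2$ together with an isolated initial state $o$. Put
$$y_0=(5/6)^{T-3},\qquad v=3y_0,\qquad\theta(x,y)=2-x+\tfrac v4(1-y).$$
At $o$, action $a$ earns $2va$ and leads to $(a,y_0)$. At $(x,y)$, it earns
$$\theta(x,y)\min\{a,y\}^2-15\,a\,(y-a)_++\tfrac12(a-y)_+^2$$
and leads to $\big(x,\ \min\{1,\frac65(y-a)_+\}\big)$. The system is deterministic and piecewise linear. Its rewards and Lipschitz constants are bounded by absolute constants.

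**Proposition 5 (A planar instance).** *Suppose that $3(1-\gamma)<\varepsilon$ and $T\ge21$. Starting from the policy $a\equiv0$, every run satisfies $J_k\le1/4$ for all $k\le\frac13(6/5)^{T-3}$, whereas $J^*\ge\gamma^2H/2$.*

For $\gamma=0.99$ and $\varepsilon=0.05$, the return is at most $1/4$ for more than $10^{23}$ iterations, while $J^*>49$. For the same instance, $G_0\le300$, so the bound (2) with $\xi=0$ falls below $0.01$ after $2.5\cdot10^6$ iterations.

Each update spends its budget on the line $\{x=x_k\}$ that the current policy follows. It also shifts the first action slightly, onto a line that has not been improved yet. The multiplier consequently stays at least one, and the reward $a^2/2$ available at $y=0$ never pays for the transport. The proof is in Appendix A.7.

## 7 Conclusion and Future Work

OT-TRPO converges linearly without assumptions on the dynamics. With a continuous cost on a connected action space, its worst-case complexity is at least exponential in the horizon. A small jump of the cost at the diagonal makes the complexity linear in the horizon.

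These results concern the nonparametric update, with advantages known or estimated at all states. They do not address exploration or neural parametrizations. The hard instances rely on exponentially small displacements, so the empirical effect of the switching cost remains to be measured. The optimal dependence on $\varepsilon$ in (2) is also open.

## References

[1] A. Terpin, N. Lanzetti, B. Yardim, F. Dörfler, G. Ramponi. Trust region policy optimization with optimal transport discrepancies: Duality and algorithm for continuous actions. NeurIPS, 2022.

[2] J. Schulman, S. Levine, P. Moritz, M. Jordan, P. Abbeel. Trust region policy optimization. ICML, 2015.

[3] J. Song, N. He, L. Ding, C. Zhao. Provably convergent policy optimization via metric-aware trust region methods. TMLR, 2023.

[4] Z. Zhu, S. Zhang, R. Gao, S. Li. Wasserstein proximal policy gradient. arXiv:2603.02576.

[5] Z. Zhu, R. Gao, S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078.

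[6] D. Šiška, Y. Zhang. A note on convergence of Wasserstein policy optimization. arXiv:2605.22622.

[7] Y. Zhu, C. A. Hepburn, M. Thorpe, G. Montana. Optimal transport meets reinforcement learning: A survey. arXiv:2610.01413.

[8] M. Zhao, Y. Li, Z. Wen. A stochastic trust-region framework for policy optimization. arXiv:1911.11640.

[9] L. Shani, Y. Efroni, S. Mannor. Adaptive trust region policy optimization: Global convergence and faster rates for regularized MDPs. AAAI, 2020.

[10] L. Xiao. On the convergence rates of policy gradient methods. JMLR, 2022.

[11] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

[12] J. Fearnley. Exponential lower bounds for policy iteration. ICALP, 2010.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[14] J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.

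## Appendix A: Proofs

### A.1 Basic inequalities

Write $A_k(\pi)(s)=\int A_k(s,a)\,d\pi(a|s)$. The Bellman equation for $\pi$ gives
$$V^\pi-V_k=A_k(\pi)+\gamma P_\pi(V^\pi-V_k)=\sum_{t\ge0}\gamma^tP_\pi^tA_k(\pi). \tag{3}$$

**Lemma 6.** *If (U1) uses an estimate with error at most $\xi$, then for every policy $\pi$,*
$$A_k(\pi_{k+1})\ge\lambda_ke_k+A_k(\pi)-\lambda_kC(\pi_k,\pi)-2\xi. \tag{4}$$
*If $\xi=0$ and $c\le1$, then:*

*(a) $V_{k+1}-V_k\ge\lambda_ke_k\ge0$ and $\lambda_k\le G_k/\varepsilon$;*

*(b) $G_{k+1}\le\gamma G_k+\lambda_k$;*

*(c) inequality (1) holds.*

*Proof.* A maximizer $a'$ in (U1) satisfies, for every $b\in\mathcal A$,
$$A_k(s,a')-\lambda_kc(a,a')\ge A_k(s,b)-\lambda_kc(a,b)-2\xi .$$
Integrate over $a'\sim K_k$ and over a coupling $(a,b)$ of $\pi_k(\cdot|s)$ and $\pi(\cdot|s)$. Optimizing the coupling gives (4).

Let $\xi=0$. Taking $\pi=\pi_k$ gives $A_k(\pi_{k+1})\ge\lambda_ke_k\ge0$. By (3), $V_{k+1}-V_k\ge A_k(\pi_{k+1})$. This proves the first part of (a), and integrating it against $\rho_k$ proves the second.

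Combining $V_{j+1}-V_j\ge A_j(\pi_{j+1})$ with (3) and (4) gives
$$V^\pi-V_{j+1}\le\gamma P_\pi(V^\pi-V_j)+\lambda_jC(\pi_j,\pi).$$
Taking suprema yields (b), and taking $\pi=\pi_k$ yields (c). ∎

For the upper bounds on $N$, rescale the rewards so that $G_0=1$. This rescales the multipliers and leaves the policies unchanged. The return is nondecreasing, and its total increase is at most one.

Call step $j$ *regular* if $\lambda_j\ge1/(4H)$. By Lemma 6(a), the multipliers of two regular steps differ by a factor of at most
$$R=4H/\varepsilon .$$

**Lemma 7.** *If no run with $G_0=1$ contains more than $M$ consecutive regular steps, then $N\le(2H+1)(M+1)$.*

*Proof.* Suppose that $G_n>1/2$. By Lemma 6(b), each irregular step before $n$ lowers the gap by more than $1/(4H)$. There are thus fewer than $2H$ such steps, and $n\le2H+(2H+1)M$. ∎

If $\mathcal S$ is finite, then $\lambda_k\varepsilon\le\sum_s(V_{k+1}-V_k)(s)$. There are then at most $R|\mathcal S|$ regular steps in total, which gives the bound in Remark 2.

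Fix a regular step $k$. For $j\ge k$, define
$$X_t(j)=\gamma^t\mu P_k^t(V_j-V_k).$$
This is nonnegative and nondecreasing in $j$, and $X_0(j)=J_j-J_k$. Integrating (1) gives
$$X_{t+1}(j)\le X_t(j+1)+\gamma^t\mu P_k^t\big[\lambda_jC(\pi_j,\pi_k)\big]. \tag{5}$$
By (U2), $e_k\le1$, and $\gamma^T\le\gamma\varepsilon$,
$$\varepsilon\le(1-\gamma)\sum_{t<T}\gamma^t\mu P_k^te_k+\gamma\varepsilon .$$
One term of the sum is therefore at least $\varepsilon/T$. By Lemma 6(a),
$$X_t(k+1)\ge\frac1{RT}\quad\text{for some }t<T. \tag{6}$$

To bound $C(\pi_j,\pi_k)(s)$, we use the *update chain* $a_k\sim\pi_k(\cdot|s)$, $a_{i+1}\sim K_i(\cdot|s,a_i)$. The pair $(a_j,a_k)$ couples the two policies, and $\mathbb E\,c(a_i,a_{i+1})=e_i(s)$.

### A.2 Proof of Theorem 1

For every $\delta>0$ there is a finite $L(\delta)$ such that, for all $n\le T$ and all $a_0,\dots,a_n$,
$$c(a_n,a_0)\le\delta+L(\delta)\sum_{i<n}c(a_i,a_{i+1}).$$
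Indeed, on the compact set where $c(a_n,a_0)\ge\delta$, the sum is continuous and positive, so it has a positive minimum.

Let steps $k,\dots,k+T-1$ be regular, and let $j$ be one of them. Applying the inequality to the update chain and using Lemma 6(a), we get
$$\lambda_jC(\pi_j,\pi_k)\le\delta/\varepsilon+RL(\delta)(V_j-V_k).$$
Then (5) gives
$$X_{t+1}(j)\le\big(1+RL(\delta)\big)X_t(j+1)+\delta/\varepsilon. \tag{7}$$

Define
$$x_0=\frac1{RT},\qquad x_{i+1}=\frac{x_i}{2+2RL(\varepsilon x_i/2)} .$$
These numbers are positive, decreasing, and depend only on $(c,\varepsilon,\gamma)$. By (7) with $\delta=\varepsilon x_i/2$, the bound $X_{t+1}(j)\ge x_i$ implies $X_t(j+1)\ge x_{i+1}$.

Starting from (6) and applying this implication $t$ times gives $X_0(k+1+t)\ge x_t$. Hence $J_{k+T}-J_k\ge x_T$. Lemma 7 now applies with $M=T(1+1/x_T)$. The rate follows because every tail of a run is a run. ∎

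*Approximate maximizers.* Suppose only that the gain $A_k(s,a')-\lambda_kc(a,a')-A_k(s,a)$ is at least a fraction $\alpha\in(0,1]$ of its supremum over $a'$. Then (4) becomes
$$A_k(\pi_{k+1})\ge\lambda_ke_k+\alpha\big[A_k(\pi)-\lambda_kC(\pi_k,\pi)\big].$$
Lemma 6(a) is unchanged. Part (b) becomes $G_{k+1}\le(1-\alpha)G_k+\alpha(\gamma G_k+\lambda_k)$, and the term $V_{j+1}-V_k$ in (1) gains a factor $1/\alpha$. The proof goes through with fewer than $2H/\alpha$ irregular steps and with the factor $1/\alpha+RL(\delta)$ in (7).

### A.3 Upper bounds in Theorem 3

For $c=d^p$, Minkowski's inequality along the update chain gives
$$C(\pi_j,\pi_k)\le\Big(\sum_{i=k}^{j-1}e_i^{1/p}\Big)^p. \tag{8}$$
Consider a stretch of $M$ consecutive regular steps. Note that $R=O(T)$ for fixed $\varepsilon$.

**The case $p\ge2$.** Let $k,\dots,k+T-1$ lie in the stretch. Jensen's inequality with weights $2^{-(j-i)}$ bounds (8) by $\sum_i2^{(j-i)(p-1)}e_i$. Since $\lambda_je_i\le R(V_{i+1}-V_k)$, inequality (5) gives
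$$X_{t+1}(j)\le X_t(j+1)+R\sum_{i=k}^{j-1}2^{(j-i)(p-1)}X_t(i+1).$$
Put $\Delta=J_{k+T}-J_k$ and $F=2^p(1+R)$. We claim that
$$X_t(j)\le\Delta F^t2^{p(j-k-1)}\qquad\text{for }k<j\le k+T-t.$$
This is clear for $t=0$. The induction step follows from $\sum_{i=k}^{j-1}2^{(j-i)(p-1)+p(i-k)}\le2^{p(j-k)}$.

By (6), $\Delta\ge F^{-T}/(RT)$. Hence $M\le T(1+RTF^T)$, and Lemma 7 gives $\ln N\le T\ln T+O(T)$.

**The case $1\le p<2$.** Let $q=1/(p-1)$ if $p>1$, and $q=\sqrt T$ if $p=1$. Give step $i$ the weight $\eta_i=\lambda_i^{-q}$. For $k<j$ in the stretch,
$$\lambda_jC(\pi_j,\pi_k)\le\Big(\sum_{i=k}^{j-1}\frac{\eta_i}{\eta_j}\Big)^{1/q}(V_j-V_k). \tag{9}$$
For $p>1$, this follows from (8), Hölder's inequality, and $\sum_i\lambda_ie_i\le V_j-V_k$. For $p=1$, the left side is at most $\max_i(\lambda_j/\lambda_i)(V_j-V_k)$, and a maximum is at most the $\ell^q$ norm.

Let $W$ be the total weight of the stretch. The weights fall into $L\le1+q\log_2R$ dyadic classes. Some class $[\vartheta,2\vartheta)$ carries weight at least $W/L$, so it contains at least $W/(2L\vartheta)$ steps. Moreover, $W/\vartheta\ge M/R^q$. If the class has fewer than $T$ steps, then $M\le2LTR^q$.

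Otherwise, form disjoint groups of $T$ successive steps of this class. There are at least $W/(4LT\vartheta)$ groups, and they span disjoint intervals of the stretch. At least half of these intervals have total weight at most $8LT\vartheta$.

Take such a group, $k=j_0<\dots<j_{T-1}$. By (5) and (9),
$$X_{t+1}(j_u)\le F\,X_t(j_u+1),\qquad F=1+(8LT)^{1/q}.$$
Starting from (6) and using $j_u+1\le j_{u+1}$, we obtain $X_0(j_t+1)\ge F^{-t}/(RT)$. The return therefore increases by at least $F^{-T}/(RT)$ on the interval. Summing over these intervals gives $W/(8LT\vartheta)\le RTF^T$. In both cases,
$$M\le8LT^2R^{q+1}F^T .$$

For $p>1$, we have $\ln F=(p-1)\ln T+O(\ln\ln T)$, and Lemma 7 gives the claim. For $p=1$, we have $F=2+O(\ln T/\sqrt T)$, and Lemma 7 gives $\ln N\le T\ln2+O(\sqrt T\ln T)$. ∎

### A.4 Construction of slow instances

The following lemma lets us identify the multiplier selected by the constraint.

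**Lemma 8.** *Suppose that two kernels satisfy (U1) with the same multiplier $\bar\lambda>0$, and that their $\rho_k$-averaged costs are strictly below and strictly above $\varepsilon$. Then an update exists, and every update has $\lambda_k=\bar\lambda$.*

*Proof.* A mixture of the two kernels is an update. If $a'$ and $a''$ are maximizers for $\lambda$ and $\bar\lambda$, adding their optimality inequalities gives
$$(\lambda-\bar\lambda)\big(c(a,a')-c(a,a'')\big)\le0 .$$
Thus $\lambda>\bar\lambda$ forces an average cost below $\varepsilon$, and $\lambda<\bar\lambda$ forces one above $\varepsilon$. Both contradict (U2). ∎

In the rest of this subsection, $\mathcal A$ is connected and $c$ is a continuous cost with $\max c=c(a^-,a^+)=1$. Positivity off the diagonal is not needed. Put $\ell=T-4$. Fix $n\ge1$ and target multipliers $\bar\lambda_0,\dots,\bar\lambda_{n-1}\in[1,\Lambda]$. Assume
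$$\ell\ge1,\qquad3(1-\gamma)<\varepsilon<\gamma,\qquad\Lambda+1<\gamma H/2 .$$

Step $k$ will spend its budget at the end of a fresh chain of states. A schedule prescribes the actions and values along this chain at every iteration.

**Definition.** A *$k$-schedule* consists of actions $a_u(j)$ and numbers $w_u(j)\in[0,\Lambda]$, for $1\le u\le\ell$ and $0\le j\le n$, such that $a_u(j)=a_u(0)$ and $w_u(j)=0$ for $j\le k$. With $w_0(j)=\Lambda\mathbf 1\{j>k\}$, we require, for $k\le j<n$,
$$w_u(j+1)-\bar\lambda_jc\big(a_u(j),a_u(j+1)\big)\ge\max\Big\{w_u(j),\ w_{u-1}(j)-\bar\lambda_jc\big(a_u(j),a_u(0)\big)\Big\}. \tag{10}$$
We also require $\sum_uc(a_u(k),a_u(k+1))\le1$ and $w_\ell(n)\le\varepsilon/(4n)$.

Condition (10) says that the prescribed move is at least as good as staying and as returning to the initial action.

**Lemma 9.** *Suppose that a $k$-schedule exists for each $k<n$. Then there are an MDP with finitely many states and continuous data, and an initial policy, such that every run satisfies*
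$$G_n=G_0>0,\qquad J_0=0,\qquad J_n=\varepsilon/2<J^*/2 .$$
*In particular, $N>n$.*

*Proof.* **Step 1: strict inequalities.** Let $\tau=\varepsilon/(2n)$. In the $k$-schedule, add $(j-k)_+\tau/(2n)$ to $w_u(j)$ for $u\ge1$. Now (10) is strict, $w_u\le\Lambda+1$, and $w_\ell\le\tau$.

Since $\mathcal A$ has no isolated points, we can perturb the actions so that $a_u(k),\dots,a_u(n)$ are distinct for each $u$. A small perturbation keeps (10) strict and keeps $\sum_uc(a_u(k),a_u(k+1))\le2$.

**Step 2: the MDP.** We first specify a finite set $E_s$ of actions at each state $s$.

*Timers $h_0,\dots,h_{n+1}$.* At $h_i$, action $a^+$ earns $1/2$ and leads to $h_{(i-1)_+}$. This is the only action at $h_0$. For $i\ge1$, the initial action $a^-$ earns zero and stays at $h_i$. We will show that
$$V_j(h_i)=\tfrac H2\mathbf 1\{j\ge i\}. \tag{11}$$
An *option of value $w$ released at $i$* is an action that earns $w-\gamma H/2$ and leads to $h_i$. Given (11) and $w\le\Lambda+1$, its $Q_j$-value is $w$ for $j\ge i$ and is negative for $j<i$.

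*Chains $z_{k,0},\dots,z_{k,\ell}$, for $k<n$.* At the leaf $z_{k,0}$, the initial action $a^-$ earns zero and stays. Action $a^+$ is an option of value $\bar\lambda_k$ released at $k$. At $z_{k,u}$ with $u\ge1$, we use the $k$-schedule. The initial action $a_u(0)$ earns zero and leads to $z_{k,u-1}$. For $j>k$, action $a_u(j)$ is an option of value $w_u(j)$ released at $j-1$. We also add an absorbing state $z_{n,\ell}$ with one action and zero reward.

*The initial state $o$.* Choose distinct actions $b_0,\dots,b_n$ with pairwise costs below $\tau/\Lambda$. The initial action is $b_0$. Action $b_k$ earns $k\tau-\gamma/2$. It leads to $z_{k,\ell}$ with probability $\gamma$, and to $h_{(k-1)_+}$ with probability $1-\gamma$. Given (11),
$$Q_j(o,b_k)=k\tau+\gamma^2V_j(z_{k,\ell})-\tfrac\gamma2\mathbf 1\{k>j+1\}. \tag{12}$$

*Extension to all actions.* Let $\varrho(a,b)=d(a,b)+\max_x|c(x,a)-c(x,b)|$. This is a continuous metric for which each $c(x,\cdot)$ is 1-Lipschitz. At state $s$, interpolate the rewards and transitions with a $\varrho$-Lipschitz partition of unity $(\varphi_b)_{b\in E_s}$ satisfying $\varphi_b(b)=1$. Then subtract $L\varrho(a,E_s)$ from the reward.

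Policies supported on the sets $E_s$ have values bounded independently of $L$. For large $L$, any such policy, and any $\lambda\le\Lambda$, replacing an action outside $E_s$ by its nearest point in $E_s$ strictly increases the objective in (U1). So all maximizers lie in $E_s$.

**Step 3: the run.** We prove by induction on $j\le n$ that $\pi_j$ is supported on the sets $E_s$ and has the following form.

- Timer $h_i$ plays $a^+$ if $i\le j$ and $a^-$ otherwise.
- State $o$ plays $b_j$.
- For $u\ge1$, state $z_{k,u}$ plays the action $a_u(j)$ of the $k$-schedule.
- Leaf $z_{k,0}$ plays $a^-$ if $j\le k$.

These statements imply (11), the identity $V_j(z_{k,u})=w_u(j)$ for $u\ge1$, and the bound $0\le V_j(z_{k,0})\le w_0(j)$. Assume that they hold at some $j<n$. We compute the maximizers in (U1) for the multiplier $\bar\lambda_j$.

At $h_i$ with $i>j+1$, action $a^+$ has value $1/2<\bar\lambda_j$, so the timer stays. At $h_{j+1}$ it has value $H/2>\bar\lambda_j$, so the timer switches. Timers that have switched keep $a^+$.

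At $o$, by (12), action $b_{j+1}$ has value $(j+1)\tau$ and penalty below $\tau$. Every other action has value at most $j\tau$. So $b_{j+1}$ is the unique maximizer.

In a chain $k>j$, all options have negative value and nothing moves. In a chain $k\le j$, consider $z_{k,u}$ with $u\ge1$. The options $a_u(i)$ with $i\le j$ have value at most $w_u(j)$, and those with $i>j+1$ have negative value. The initial action has value at most $w_{u-1}(j)$. By the strict form of (10), $a_u(j+1)$ is the unique maximizer. At the leaf $z_{j,0}$, the actions $a^-$ and $a^+$ tie.

The measure $\rho_j$ is carried by $o$, by chain $j$, and by timers that do not move. The states other than the leaf contribute an average cost of at most $3(1-\gamma)<\varepsilon$. The leaf has mass $\gamma^{\ell+2}=\gamma^{T-2}>\varepsilon$. Resolving its tie in the two possible ways gives the two kernels required by Lemma 8. Hence $\lambda_j=\bar\lambda_j$ in every update, which completes the induction.

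**Step 4: the gaps.** All rewards are at most $1/2$, and $V_0\ge0$. Hence $G_0\le H/2$. At $h_{n+1}$ we have $V^*=H/2$ and $V_n=0$, so $G_n=G_0=H/2$.

By (12), $J_j=j\tau$. Finally, consider the policy that plays $b_0$, follows chain $0$, and plays $a^+$ at its leaf and at all timers. It earns $\gamma^{\ell+2}\bar\lambda_0>\varepsilon$. ∎

### A.5 Proof of Theorem 2 and lower bounds in Theorem 3

**Arbitrary costs.** Take $\Lambda=1$ and $\bar\lambda_j=1$. By connectedness, $c(a,b)+c(b,a)$ takes every value in $[0,1]$. For each $u\ge1$, choose $\alpha_u,\beta_u$ for which this sum equals $2^{1-u}$. Order them so that
$$c(\alpha_u,\beta_u)\le2^{-u}\le c(\beta_u,\alpha_u).$$
Let $a_u(j)=\alpha_u$ for $j\le k$. For $j>k$, let $a_u(j)=\beta_u$ and $w_u(j)=2^{-u}$.

The left inequality gives (10) at $j=k$, and the right one gives it for $j>k$. The costs at step $k$ sum to at most one. We may therefore take $n=\lfloor\varepsilon2^{\ell-2}\rfloor$ in Lemma 9. This proves Theorem 2 and the lower bound for $p=1$.

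For $c(a,a')=(a-a')_+$, take instead $\alpha_u=0$, $\beta_u=1$, and $w_u\equiv0$ for $u\ge1$. This is a schedule for every $n$, which proves the claim in Remark 1.

**The case $p>1$.** Identify a diametral geodesic with $[0,1]$. Let $m=\lfloor T/\ln T\rfloor$ and $\Lambda=m$. This is admissible for $\gamma$ close to one. Set
$$\bar\lambda_j=m^{1-i/m},\qquad i=j\bmod(m+1).$$
The multiplier decays geometrically from $m$ to $1$ and then jumps back to $m$.

Given $k$, let $k'$ be the first index after $k$ with $\bar\lambda_{k'}=1$, so that $k<k'\le k+m+1$. The $k$-schedule has three kinds of layers. No action moves at step $k$.

*Delay, for $1\le u\le m+1$.* Let $a_u\equiv0$ and $w_u(j)=m\mathbf 1\{j>k+u\}$. Then $w_u(j+1)=w_{u-1}(j)$, so (10) holds. The last of these layers satisfies $w_{m+1}(j)\le m\mathbf 1\{j>k'\}$.

*Subtraction, for $u=m+1+i$ with $1\le i<m$.* Let $a_u(j)=\mathbf 1\{j>k'\}$ and $w_u(j)=(m-i)\mathbf 1\{j>k'\}$. At step $k'$, the gain $m-i$ covers the penalty $1$. Afterwards, returning gains at most $1$ and has penalty at least $1$. So (10) holds, and $w_{2m}(j)=\mathbf 1\{j>k'\}$.

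*Attenuation, for $u>2m$.* Suppose that $w_{u-1}(j)\le f\,\mathbf 1\{j>k'\}$ with $f\le1$. Define
$$a_u(j)=\begin{cases}0,&j\le k',\\ (f/\bar\lambda_j)^{1/p},&k'<j\le k'+m+1,\\ f^{1/p},&j>k'+m+1,\end{cases}\qquad w_u(j)=\sum_{i<j}\bar\lambda_i\,|a_u(i+1)-a_u(i)|^p .$$
The left side of (10) equals $w_u(j)\ge0$. The return term is nonpositive, because $\bar\lambda_ja_u(j)^p\ge f$ for $j>k'$. So (10) holds.

Step $k'$ contributes $f/m$ to $w_u$, and each of the next $m$ steps contributes $f(m^{1/(pm)}-1)^p$. Hence $w_u(j)\le\kappa f\,\mathbf 1\{j>k'\}$, where
$$\kappa=\frac1m+m\big(m^{1/(pm)}-1\big)^p=T^{-\min\{1,p-1\}+o(1)}<1 .$$

It follows that $w_\ell\le\kappa^{\ell-2m}$. Lemma 9 applies with $n=\lfloor\varepsilon\kappa^{-(\ell-2m)}/4\rfloor$. Since $\ell-2m\sim T$, this completes the proof of Theorem 3. ∎

### A.6 Proof of Theorem 4

Taking $\pi=\pi_k$ in (4) gives $A_k(\pi_{k+1})\ge\lambda_ke_k-2\xi$. Put $x=\int e_k\,d\rho_{k+1}$. By (3),
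$$J_{k+1}-J_k\ge\lambda_kHx-2\xi H,\qquad V_{k+1}-V_k\ge A_k(\pi_{k+1})-2\xi\gamma H .$$
The second inequality, together with (3), (4), and $C\le D$, gives
$$G_{k+1}\le\gamma G_k+\lambda_kD+2\xi H. \tag{13}$$

At state $s$, the update changes the action with probability at most $e_k(s)/\sigma$. The identity
$$\rho_{k+1}-\rho_k=\gamma\rho_{k+1}(P_{k+1}-P_k)(I-\gamma P_k)^{-1}$$
therefore bounds the total variation distance between the two occupancy measures by $\gamma Hx/\sigma$, as in [14]. If $\lambda_k>0$, then (U2) and $0\le e_k\le D$ give
$$\varepsilon\le x+D\gamma Hx/\sigma\le DHx/\sigma .$$
With $M=D^2/(\sigma\varepsilon)$, we obtain in all cases
$$M(J_{k+1}-J_k)\ge\lambda_kD-2\xi HM. \tag{14}$$

Define $U_k=\big(G_k+M(J^*-J_k)\big)/(1+M)$, so that $J^*-J_k\le U_k\le G_k$. The multiplier cancels between (13) and (14), leaving
$$U_{k+1}\le U_k-G_k/N_\sigma+2\xi H\le(1-1/N_\sigma)U_k+2\xi H .$$
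Iterating proves the first claim. For Algorithm 1, take $\sigma=\varepsilon/2$ and $D=3/2$, which gives $N_\sigma\le6H/\varepsilon^2$. ∎

### A.7 Proof of Proposition 5

Since $T\ge21$, we have $v\le1/8$. Define
$$x_0=0,\qquad\bar\lambda_k=2-x_k,\qquad x_{k+1}=x_k+v/\bar\lambda_k,\qquad\bar\lambda_{-1}=\infty .$$
For $k\le1/v$, we have $x_k\le kv\le1$ and $\bar\lambda_k\in[1,2]$. We prove the following statements by induction on $k\le1/v$.

- State $o$ plays $x_k$.
- The policy at $(x,y)$ is supported on $\{0,y\}$.
- It plays $0$ if $\theta(x,y)<\bar\lambda_{k-1}$. It plays $y$ if $\theta(x,y)>\bar\lambda_{k-1}$ and $y<1$.

Note that $\theta$ is strictly decreasing in $y$, and that action $0$ increases $y$ when $0<y<1$. The induction hypothesis therefore has three consequences:

1. $V_k=0$ wherever $\theta<\bar\lambda_{k-1}$ or $y=0$.
2. If $0<y<1$ and action $0$ has positive mass at $(x,y)$, then $V_k(x,y')=0$ for all $y'>y$.
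3. $0\le V_k(x,y)\le\theta(x,y)y^2$ everywhere on the square.

Let $k+1\le1/v$. We compute the maximizers in (U1) for $\lambda=\bar\lambda_k$.

**States in the square.** Fix $(x,y)$. Write $\theta=\theta(x,y)$ and $Q(a)=Q_k((x,y),a)$. Then $Q(y)=\theta y^2$. An action $a>y$ adds $(a-y)^2/2$ to this value and at least $\lambda(a-y)^2$ to the penalty, so it is never selected. For $a<y$, consequence 3 gives
$$Q(a)\le\theta a^2-15a(y-a)+\theta'(y-a)^2,\qquad\theta'=\tfrac{36}{25}\big(\theta+\tfrac v4\big)<\min\{3,\theta+1\}.$$

Mass at $y$ stays there, because for $a<y$,
$$Q(a)-\lambda(y-a)^2<\theta a^2+\theta(y-a)^2\le\theta y^2 .$$

Now suppose that $y>0$ and action $0$ has positive mass. If $0<a<y/6$, the next state has the same value as under action $0$. This follows from consequence 2 when $y<1$, and from saturation when $y=1$. Hence
$$Q(a)-\lambda a^2-Q(0)=(\theta-\lambda)a^2-15a(y-a)<0 .$$
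If $y/6\le a<y$, then $y-a\le5a$, and so
$$Q(a)-\lambda a^2<(\theta-\lambda)a^2\le\max\{Q(0),\ Q(y)-\lambda y^2\}.$$
Only $0$ and $y$ can therefore be selected.

If $y<1$ or $\theta\le\lambda$, then $Q(0)=0$. In these cases the mass at $0$ moves when $\theta>\lambda$, stays when $\theta<\lambda$, and is indifferent when $\theta=\lambda$.

**The initial state.** For $a\ge x_k$, we have $\theta(a,y_0)\le2-x_k+v/4<\bar\lambda_{k-1}$, so $Q_k(o,a)=2va$. On this range, $Q_k(o,a)-\lambda(a-x_k)^2$ has the unique maximizer $x_{k+1}$, with value at least $2vx_k+v^2/2$. For $a<x_k$, the objective is at most $2vx_k+3y_0^2$, which is smaller because $v=3y_0$.

**The multiplier.** The trajectory of $\pi_k$ reaches $(x_k,1)$ at time $T-2$ and stays there. This state has mass $\gamma^{T-2}>\varepsilon$, and its actions $0$ and $1$ tie. The earlier states contribute an average cost of at most
$$(1-\gamma)\Big(v^2+\sum_{i\ge1}(5/6)^{2i}\Big)<3(1-\gamma)<\varepsilon .$$
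By Lemma 8, an update exists and every update has $\lambda_k=\bar\lambda_k$. This completes the induction.

Consequently, $J_k=2vx_k\le1/4$ for $k\le1/v=\frac13(6/5)^{T-3}$. The policy $a\equiv1$ earns nonnegative rewards at times $0$ and $1$, and earns $1/2$ at every later time. Hence $J^*\ge\gamma^2H/2$. ∎
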